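\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{oldassumption}{Previous Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bX}{\bar{\mathcal{X}}}
\newcommand{\Lu}{\mathcal{L}_{unif}^{de}}
\newcommand{\Ls}{\mathcal{L}_{sup}}
\newcommand{\Lh}{\hat{\mathcal{L}}_{\lambda}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}

\title{Second-Order Downstream Bounds at the Root-$n$ Rate\\
for Contrastive Learning with a Kernel Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
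A kernel on the original images can supply contrastive learning with information that augmentations miss. The main theorem of Dufumier et al.\ compares the resulting Kernel Decoupled Uniformity loss with a downstream supervised loss. Its error has a geometric part, linear in the alignment error of the encoder, and a statistical part of order $n^{-1/4}$. We make the first part quadratic and the second of order $n^{-1/2}$, and we prove that both orders are optimal. For encoders that are not well aligned, we show that no regularization makes the original loss converge faster than $n^{-1/3}$ in the worst case. We therefore construct a debiased loss. Its statistical error is $O(n^{-1/2}+B^2\log n/n)$, where $B$ is the kernel norm of the centroid map, for every bounded kernel, data distribution and embedding dimension. No label-free statistic can do better than $n^{-1/2}+B^2/(n\log n)$. We also show that both inequalities of the earlier theorem need corrections, which our bounds include.
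\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains an encoder without labels, and its theory asks what the training loss reveals about a later classification task. The usual answer assumes that the images of each class are linked by overlapping augmentations \cite{haochen,chaos,zhang}. Dufumier et al.\ \cite{dufumier} allow some of these links to come from a kernel that encodes prior knowledge. Their loss, Decoupled Uniformity, depends on the encoder through \emph{centroids}, the mean embeddings of the views of each image. These are estimated from $n$ samples by kernel ridge regression with a parameter $\lambda$, which gives an empirical loss $\Lh$. For $\lambda$ of order $n^{-1/2}$, their main theorem \cite[Theorem~3]{dufumier} states that
\begin{equation}\label{eq:old}
\Lh(f)-O(n^{-1/4})\le \Ls(f)\le \Lh(f)+4D(2\epsilon'+\beta_n\epsilon)+O(n^{-1/4}).
\end{equation}
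Here $\Ls$ is the supervised loss, $D$ is the largest graph diameter of a class, $\epsilon'$ is the alignment error of the encoder $f$, and $\epsilon$ is the threshold for kernel edges. The factor $\beta_n$ depends on the kernel matrix and is at most $1/(\sqrt n\lambda)$.

The rate $n^{-1/4}$ is the accuracy with which the centroids are estimated. The loss, however, is a single number, and it may be much easier to estimate than the function on which it depends. Likewise, a term linear in $\epsilon'$ ignores that deviations from a class mean cancel at first order.

In this work, we determine the correct order of each error term. Table~\ref{tab:summary} gives an overview. Our contributions are the following.
\begin{enumerate}[itemsep=1pt]
\item We bound the geometric error by $O(D^2(\epsilon'^2+B^2\epsilon))$, where $B$ is the kernel norm of the centroid map. This order is attained on both sides. In particular, \eqref{eq:old} does not hold as stated.
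\item We improve the remainder from $n^{-1/4}$ to $n^{-1/2}$ for the original loss, either by taking a smaller $\lambda$, or with the original $\lambda$ when the class centroids are linearly independent. We also find the worst-case error of this loss for every $\lambda$.
\item We construct a debiased loss with error $O(n^{-1/2}+B^2\log n/n)$. It needs no alignment and no condition on the spectrum of the kernel. The assumption $B<\infty$ can be replaced by an approximation error that is always finite.
\item We prove that this rate is minimax optimal, up to a factor $\log^2 n$ in its second term.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Statistic & Geometric error & Statistical error\\
\midrule
As stated in \cite{dufumier} & $\Lh$, $\lambda=n^{-1/2}$ & $D(\epsilon'+\beta_n\epsilon)$ & $n^{-1/4}$\\
Theorem~\ref{th:main}(a) & debiased loss $\Lt$ & $D^2(\epsilon'^2+B^2\epsilon)$ & $n^{-1/2}+B^2\log n/n$\\
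Theorem~\ref{th:main}(b) & $\Lh$, $\lambda\le 1/n$ & $D^2(\epsilon'^2+B^2\epsilon)$ & $(1+B)n^{-1/2}$\\
Theorem~\ref{th:main}(c) & $\Lh$, $\lambda=n^{-1/2}$ & $\kappa D^2(\epsilon'^2+B^2\epsilon)$ & $\kappa(1+B^2)n^{-1/2}$\\
\midrule
Lower bounds, Section~\ref{sec:opt} & any & $D^2(\epsilon'^2+B^2\epsilon)$ & $n^{-1/2}+B^2/(n\log n)$\\
\bottomrule
\end{tabular}
\caption{Distance to the supervised loss, up to constants, for $D\ge1$. The number $\kappa$ is the condition number of the class centroids. The lower bounds hold in the ranges given in Section~\ref{sec:opt}.}
\label{tab:summary}
\end{table}

\section{Related Works}

The Gaussian uniformity loss was introduced by Wang and Isola \cite{isola}, and augmentation graphs were studied in \cite{haochen,chaos}. For InfoNCE, Zhang et al.\ \cite{zhang} prove two-sided downstream bounds with an error of order $M^{-1/2}$ in the number $M$ of negatives, and they treat approximately aligned encoders. Koromilas et al.\ \cite{koromilas} show that kernel contrastive losses have unbiased mini-batch estimates. Those losses are evaluated directly on views, so no conditional mean has to be estimated. The centroid estimator of \cite{dufumier} is reused in \cite{chen}, but we know of no later improvement of \eqref{eq:old}.

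The rate in \eqref{eq:old} comes from conditional mean embedding theory \cite{song}. Faster rates for the embedding are known under eigenvalue decay or additional smoothness \cite{li}. Under Sobolev smoothness, kernel ridge plug-in estimates of nonlinear functionals of a conditional mean have rates between $n^{-1/3}$ and $n^{-1/2}$ \cite{nested}. For linear functionals, the benefit of a ridge penalty of order $1/n$ is known \cite{hirshberg}. We assume only that the kernel is bounded.

Our debiased loss builds on two ideas from functional estimation. Newey and Robins \cite{newey} combine a first-order correction with undersmoothed regressions fitted on separate folds; see also \cite{mcclean}. Koltchinskii and Li \cite{koltchinskii} estimate each term of a Taylor expansion by inserting independent estimators in its arguments. What we add is an analysis for arbitrary kernels and designs, in which the regressions need not be bounded and their variance need not decay polynomially. It uses a leave-one-out argument in the spirit of \cite{mourtada}. Our minimax bound uses moment matching, as in \cite{wu}. The difficulty caused by an unknown design is studied for explained and residual variances in \cite{kong,aronow}.

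\section{Guarantees for Decoupled Uniformity}

\textbf{Problem setup.}
We keep the setting of \cite{dufumier}. An image and its label $(\bx,y)$ have distribution $p$, and class $y$ is the support of $p(\cdot|y)$. The set of images $\bX$ is finite. Views are drawn from $\cA(\cdot|\bx)$ and mapped to the unit sphere of $\bbR^d$ by an encoder $f$. The centroids of an image and of a class are
\[
\mu(\bx)=\E_{\cA(x|\bx)}f(x),\qquad \mu_y=\E_{p(\bx|y)}\mu(\bx).
\]
With $G(v)=e^{-\|v\|^2}$ and an independent copy $(\bx',y')$, the two population losses are
\[
\Lu(f)=\log\E\,G(\mu(\bx)-\mu(\bx')),\qquad \Ls(f)=\log\E\,G(\mu_y-\mu_{y'}).
\]
Both lie in $[-2,0]$ by Jensen's inequality. The prior is a positive semidefinite kernel $K$ on $\bX$, scaled so that $K(\bx,\bx)\le1$, with reproducing kernel Hilbert space $\cH$ and feature map $\phi$. We call $(p,\cA,f,K)$ a \emph{problem}.

We observe $n\ge12$ independent pairs $(\bx_i,z_i)$, where $\bx_i\sim p$, $x_i\sim\cA(\cdot|\bx_i)$ and $z_i=f(x_i)$. As in \cite{dufumier}, $f$ is fixed before the sample is drawn. Let $K_n=[K(\bx_i,\bx_j)]_{i,j}$. The Kernel Decoupled Uniformity loss is
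\[
\Lh(f)=\log\frac1{n(n-1)}\sum_{i\ne j}G(\hat\mu_i-\hat\mu_j),\qquad
\hat\mu_i=\sum_jS_{ij}z_j,\qquad S=K_n(K_n+n\lambda I)^{-1}.
\]
The letters $C,c$ denote positive universal constants. In particular, they do not depend on $d$, $|\bX|$, $K$ or the number of classes.

\begin{definition}(Regularity of an encoder)
For $h:\bX\to\bbR^d$ with coordinates $h^j$, let $\|h\|_p^2=\E\|h(\bx)\|^2$ and $\|h\|_\cH^2=\sum_j\|h^j\|_\cH^2$, which is infinite if some $h^j\notin\cH$. Set
\[
B_f=\|\mu\|_\cH,\qquad
a_f(\lambda)=\inf_h\big\{\|\mu-h\|_p^2+\lambda\|h\|_\cH^2\big\},\qquad
\sigma_f^2=\max_{\bx}\E_{\cA(x|\bx)}\|f(x)-\mu(\bx)\|^2 .
\]
The \emph{spread} $\Delta_f$ is the largest value of $\|\mu(\bx)-\mu(\bx')\|$ over two images of the same class. The encoder is \emph{$\epsilon'$-aligned} if $\|f(x)-f(x')\|\le\epsilon'$ for any two views of the same image.
\end{definition}

The function $a_f$ is nondecreasing, and
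\begin{equation}\label{eq:a}
a_f(\lambda)\le\min(1,\lambda B_f^2),\qquad a_f(t\lambda)\le t\,a_f(\lambda)\quad\text{for }t\ge1 .
\end{equation}
We always have $\sigma_f^2\le1$, and $\sigma_f^2\le\epsilon'^2/2$ for an $\epsilon'$-aligned encoder.

\subsection{The geometric error is of second order}

Two images share an \emph{augmentation edge} if they have a common view. They share a \emph{kernel edge} if $\max(K(\bx,\bx),K(\bx',\bx'))-K(\bx,\bx')\le\epsilon$. Besides alignment, \eqref{eq:old} has two hypotheses.

\begin{oldassumption}(Extended connectivity \cite{dufumier})\label{as:conn}
In the graph with both kinds of edges, every class induces a connected subgraph of diameter at most $D$.
\end{oldassumption}

\begin{oldassumption}(Expressivity \cite{dufumier})\label{as:expr}
Every coordinate of $\mu$ belongs to $\cH$, that is, $B_f<\infty$.
\end{oldassumption}

\begin{theorem}(Population guarantees)\label{th:geom}
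For every problem,
\[
\Lu(f)-4\Delta_f^2\le\Ls(f)\le\Lu(f)+\Delta_f^2 ,
\]
and the coefficient $1$ on the right is best possible. If $f$ is $\epsilon'$-aligned and Previous Assumptions~\ref{as:conn} and~\ref{as:expr} hold, then
\begin{equation}\label{eq:spread}
\Delta_f\le(D+1)\epsilon'+DB_f\sqrt{2\epsilon}.
\end{equation}
If kernel edges alone connect each class with diameter at most $D$, then $\Delta_f\le DB_f\sqrt{2\epsilon}$ without any alignment. Proof in Appendix~\ref{app:geom}.
\end{theorem}

The upper inequality starts from the variance bound in the appendix of \cite{dufumier}, which is relaxed there to a first-order quantity. The rest of this section concerns the estimation of $\Lu$.

\subsection{The exact rate of the kernel loss}

When the class centroids are linearly independent, we write $\kappa$ for the condition number of the matrix with rows $\sqrt{p(y)}\,\mu_y^\top$. For instance, $\kappa=1$ for balanced classes with orthonormal centroids.

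\begin{theorem}(Error of Kernel Decoupled Uniformity)\label{th:plug}
Let $\lambda>0$ and $v=\sigma_f^2\min\{1,1/(n\lambda)\}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every problem, $\E|\Lh(f)-\Lu(f)|\le C\big(\sqrt{a_f(\lambda)}+v+n^{-1/2}\big)$.
\item If the class centroids are linearly independent, then
\[
\E|\Lh(f)-\Lu(f)|\le C\big(\kappa\, a_f(\lambda)+\kappa\,\Delta_f\sqrt{a_f(\lambda)}+v+n^{-1/2}\big).
\]
\item For $n\ge C$, the supremum of $\E|\Lh(f)-\Ls(f)|$ over the problems with $B_f\le2$ and $\Delta_f=0$ lies between two universal multiples of
\[
\min\Big\{1,\ \sqrt\lambda+\frac1{n\lambda}\Big\}.
\]
\end{enumerate}
Proof in Appendix~\ref{app:plug}.
\end{theorem}

\textbf{Interpretation.}
By (c), a better analysis alone cannot remove the rate $n^{-1/4}$ at $\lambda=n^{-1/2}$ uniformly over kernels. The best choice is $\lambda=n^{-2/3}$, which gives $n^{-1/3}$. Parts (a) and (b) pass this barrier when the encoder is well aligned or the class centroids are well conditioned. Neither property can be taken for granted. For example, the mean squared distance between views reported in \cite{dufumier} is about $0.5$, which forces $\epsilon'$ to be at least about $0.7$.

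\subsection{Removing the bias of the kernel loss}

The shrinkage of ridge regression costs $\sqrt\lambda$, and its noise costs $1/(n\lambda)$ after passing through the nonlinear function $G$. We remove both effects, term by term, in the series
\begin{equation}\label{eq:series}
e^{\Lu(f)}=1+\sum_{l\ge1}\frac{(-1)^l}{l!}M_l,\qquad M_l=\E\|\mu(\bx)-\mu(\bx')\|^{2l}.
\end{equation}
For vectors $z,u_1,\dots,u_{2l}\in\bbR^d$, let $Q_l(u)=\prod_{r=1}^l\langle u_{2r-1},u_{2r}\rangle$ and
\[
\Psi_l(z;u)=\sum_{s=1}^{2l}Q_l(u_1,\dots,u_{s-1},z,u_{s+1},\dots,u_{2l})-(2l-1)Q_l(u).
\]
This is the first-order expansion of $Q_l(z,\dots,z)=\|z\|^{2l}$ around $u$. It is affine in $z$ and in each $u_s$.

\begin{definition}(Debiased Kernel Decoupled Uniformity)\label{def:debias}
Let $J=\lceil\log n\rceil$, $\Lambda=4\log n$ and $n_0=\lceil n/2\rceil$. Let $\Pi$ be the projection of $\bbR^d$ onto the centered ball of radius $2$. For each $l\le J$, choose $2l$ disjoint folds of size $m_l=\lfloor n/(4l)\rfloor$ among the indices larger than $n_0$. On the $s$-th fold, let $g_{l,s}$ minimize $\sum_i\|z_i-g(\bx_i)\|^2+\Lambda\|g\|_\cH^2$. Set
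\[
\hat M_l=\frac1{n_0(n_0-1)}\sum_{\substack{i,j\le n_0\\ i\ne j}}
\Psi_l\Big(z_i-z_j;\ \big(\Pi g_{l,s}(\bx_i)-\Pi g_{l,s}(\bx_j)\big)_{s\le2l}\Big).
\]
We define $\Lt(f)$ by clipping $1+\sum_{l=1}^J(-1)^l\hat M_l/l!$ to $[e^{-2},1]$ and taking the logarithm.
\end{definition}

\begin{theorem}(Error of the debiased loss)\label{th:debias}
For every problem,
\[
\E|\Lt(f)-\Lu(f)|\le C\Big(\frac1{\sqrt n}+a_f\Big(\frac{\log n}n\Big)\Big).
\]
Proof in Appendix~\ref{app:debias}.
\end{theorem}

\textbf{Intuition.}
The regressions are barely regularized, so they have little bias and much noise. Since each one enters $\hat M_l$ linearly, its noise is never multiplied by itself and it averages out. The bias enters only through its square, because $\Psi_l$ is a first-order expansion. The projection $\Pi$ keeps the products bounded, and a penalty of order $\log n$ ensures that noise alone almost never triggers it. The construction uses the same data as $\Lh$ and requires no knowledge of $B_f$ or $a_f$.

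\subsection{A second-order bound on the classification loss at the root-$n$ rate}

We can now state our replacement for \eqref{eq:old}.

\begin{theorem}(Main theorem)\label{th:main}
In each of the three cases below,
\begin{equation}\label{eq:main}
T-4\Delta_f^2-R_n\ \le\ \Ls(f)\ \le\ T+\Delta_f^2+R_n
\end{equation}
with a random remainder $R_n\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For $T=\Lt(f)$ and every problem,
\[
\E R_n\le C\Big(\frac1{\sqrt n}+a_f\Big(\frac{\log n}{n}\Big)\Big)\le C\Big(\frac1{\sqrt n}+\frac{B_f^2\log n}n\Big).
\]
\item For $T=\Lh(f)$ with $\lambda\le1/n$ and an $\epsilon'$-aligned encoder, $\E R_n\le C\big(\epsilon'^2+(1+B_f)n^{-1/2}\big)$.
\item For $T=\Lh(f)$ with $\lambda=n^{-1/2}$ and linearly independent class centroids, we have $\E R_n\le C\kappa\big(\Delta_f^2+(1+B_f^2)n^{-1/2}\big)$.
\end{enumerate}
Under the hypotheses of \eqref{eq:old}, $\Delta_f^2\le4D^2(2\epsilon'^2+B_f^2\epsilon)$. Proof in Appendix~\ref{app:main}.
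\end{theorem}

\textbf{Interpretation.}
Part (b) keeps the loss and the hypotheses of \cite{dufumier} and changes only $\lambda$. Part (c) keeps $\lambda$ as well. In both, $D\epsilon'$ is replaced by its square and $n^{-1/4}$ by $n^{-1/2}$. Part (a) needs neither alignment nor conditioning. Its rate remains $n^{-1/2}$ even when $B_f$ grows like $n^{1/4}/\sqrt{\log n}$. It also applies with no bound on $B_f$: if $a_f(\lambda)\le\lambda^s$ for all $\lambda$, the remainder is $O(n^{-1/2}+(\log n/n)^s)$, which is of order $n^{-1/2}$ for every $s>1/2$. A bound on $B_f$ corresponds to $s=1$.

\section{Optimality}\label{sec:opt}

\textbf{The geometric error.}
The square of the bound \eqref{eq:spread} has the correct order, for each sign of the gap and each kind of edge.

\begin{proposition}(Tightness of the geometric error)\label{pr:geom}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $D\ge1$ and $0<\theta\le c$. There are problems that satisfy the hypotheses of \eqref{eq:old} with $(D+1)\epsilon'+DB_f\sqrt{2\epsilon}\le4\theta$ and $\Ls(f)-\Lu(f)\ge c\theta^2$. There are also such problems with $\Ls(f)-\Lu(f)\le-c\theta^2$. In both cases we may require either $\epsilon=0$ or $\epsilon'=0$.
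\item For every $\epsilon\in(0,1)$, there is a problem that satisfies the hypotheses of \eqref{eq:old} with $D=1$, $\epsilon'=0$ and $\Ls(f)-\Lu(f)>2/3$.
\end{enumerate}
Proof in Appendix~\ref{app:examples}.
\end{proposition}

For $\lambda=n^{-1/2}$ we have $\beta_n\le1$, and $\Lh$ converges to $\Lu$ by Theorem~\ref{th:plug}(a). Hence (a) contradicts the left inequality of \eqref{eq:old}, and (b) contradicts the right one when $\epsilon<1/6$. The proof in \cite{dufumier} applies Jensen's inequality to $e^{-u}$ in the reverse direction, and applies the triangle inequality to a squared kernel distance. A geometric term on the left of \eqref{eq:main} and a dependence on $B_f$ are therefore necessary.

Giving every image its own label makes $\Ls=\Lu$ without changing the observations. So (a) also shows that an error of order $\theta^2$ is unavoidable for every label-free statistic.

\medskip
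\textbf{The statistical error.}
A \emph{label-free statistic} is any function of $K$ and of the sample $(\bx_i,z_i)_{i\le n}$.

\begin{theorem}(Minimax lower bound)\label{th:lower}
Let $n\ge C$, $0\le\Delta\le1$, $0<\epsilon'\le2$ and $4\le B^2\le\epsilon'^2n/\log n$. For every label-free statistic $T$, there is a problem with $d=2$, an $\epsilon'$-aligned encoder, $\Delta_f\le\Delta$ and $B_f\le B$ such that
\[
\E|T-\Ls(f)|\ge c\Big(\Delta^2+\frac1{\sqrt n}+\frac{B^2}{n\log n}\Big).
\]
For every $s\in(0,1]$, there is also a problem with $\Delta_f=0$ and $a_f(\lambda)\le\lambda^s$ for all $\lambda$ on which $\E|T-\Ls(f)|\ge c\,n^{-s}/\log^2n$. Proof in Appendix~\ref{app:lower}.
\end{theorem}

Thus Theorem~\ref{th:main}(a) is optimal up to a constant when $B^2\le\sqrt n/\log n$, and up to a factor $\log^2n$ in the rest of this range. The threshold $s=1/2$ for the root-$n$ rate cannot be lowered.

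\section{Conclusion}

We have shown that the supervised loss can be bounded on both sides by label-free quantities, with an error that is quadratic in the spread of the classes and of order $n^{-1/2}$ in the sample size. Both orders are optimal, and they hold for every bounded kernel. The exact logarithmic factor for large $B_f$ remains open. As in \cite{dufumier}, the guarantees concern the surrogate $\Ls$ and an encoder that is independent of the sample. The universal constant in Theorem~\ref{th:debias} is very large, and we make no claim about the debiased loss as a training objective.

\appendix
\section{Proofs}

We use four standard facts.
\begin{itemize}[itemsep=1pt]
\item \emph{Hoeffding's lemma.} A centered variable $X$ with values in an interval of length $t$ satisfies $\E e^X\le e^{t^2/8}$.
\item \emph{U-statistics.} The average of a symmetric function $h$ over the pairs of $n$ i.i.d.\ samples has variance at most $2\operatorname{Var}(h)/n$.
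\item \emph{McDiarmid's inequality.} If a function $X$ of independent variables changes by at most $c_i$ with the $i$-th variable, then $\Pr(X>\E X+u)\le\exp(-2u^2/\sum_ic_i^2)$ for $u>0$.
\item \emph{Le Cam's inequality.} For laws $P_+,P_-$ of the data, real numbers $e_+,e_-$ and any statistic $T$,
\begin{equation}\label{eq:lecam}
\E_{P_+}|T-e_+|+\E_{P_-}|T-e_-|\ge|e_+-e_-|\,\big(1-\mathrm{TV}(P_+,P_-)\big).
\end{equation}
\end{itemize}
The \emph{identity kernel} is $K(\bx,\bx')=\mathbf 1\{\bx=\bx'\}$. In the examples, images are labelled by their centroid unless stated otherwise. This gives $\Delta_f=0$ and $\Ls=\Lu$.

\subsection{Population guarantees: proof of Theorem~\ref{th:geom}}\label{app:geom}

Condition on $y,y'$ and write $\mu(\bx)-\mu(\bx')=m+W-W'$, where $m=\mu_y-\mu_{y'}$. The vectors $W,W'$ are independent and centered, and each takes values in a set of diameter at most $\Delta_f$.

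\paragraph{Upper bound.}
The variance $\E\|W\|^2$ is half the mean squared distance between two independent copies of $W$, so it is at most $\Delta_f^2/2$. By Jensen's inequality,
\[
\E\,G(m+W-W')\ge\exp\big(-\|m\|^2-\E\|W\|^2-\E\|W'\|^2\big)\ge G(m)e^{-\Delta_f^2}.
\]
We average over $y,y'$ and take logarithms. For sharpness, take one class, no augmentation, and $N$ equally likely images embedded at $\sqrt{1-\Delta^2/2}\,e_0+\Delta e_j/\sqrt2$, $1\le j\le N$, with $e_0,\dots,e_N$ orthonormal and $\Delta\le\sqrt2$. Then $\Delta_f=\Delta$, $\Ls=0$, and $\Lu\to-\Delta^2$ as $N\to\infty$.

\paragraph{Lower bound.}
We have $G(m+W-W')\le G(m)e^{-2\langle m,W\rangle}e^{2\langle m,W'\rangle}$. Since $\|m\|\le2$, each exponent lies in an interval of length $4\Delta_f$. Hoeffding's lemma gives $\E\,G(m+W-W')\le G(m)e^{4\Delta_f^2}$, and we conclude in the same way.

\paragraph{Spread.}
We chain along paths, as in \cite{chaos,dufumier}. On a kernel edge, $\|\phi(\bx)-\phi(\bx')\|^2\le2\epsilon$, so $\|\mu(\bx)-\mu(\bx')\|\le B_f\sqrt{2\epsilon}$. This proves the last claim of the theorem.

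For \eqref{eq:spread}, take a path $\bx_0,\dots,\bx_k$ with $k\le D$. Let $V_j$ be the convex hull of the embedded views of $\bx_j$. It contains $\mu(\bx_j)$ and has diameter at most $\epsilon'$. Consecutive hulls intersect along an augmentation edge, and are at distance at most $B_f\sqrt{2\epsilon}$ along a kernel edge. Crossing $k+1$ hulls and $k$ gaps gives \eqref{eq:spread}. \qed

\subsection{Error of the kernel loss: proof of Theorem~\ref{th:plug}}\label{app:plug}

For $u,w\in(\bbR^d)^n$, let $\langle u,w\rangle_n=\frac1n\sum_i\langle u_i,w_i\rangle$ and
\[
F(u)=\frac1{n(n-1)}\sum_{i\ne j}G(u_i-u_j).
\]
In this subsection $\mu=(\mu(\bx_i))_i$, $\xi=z-\mu$ and $r=(I-S)\mu$. Thus $Sz=\mu-r+S\xi$ and $\Lh=\log F(Sz)$.

\paragraph{Expansion.}
The average of $\|u_i-u_j\|^2$ over $i\ne j$ is at most $4\|u\|_n^2$. Since $0\preceq S\preceq I$, we have $\|Sz\|_n\le1$, and Jensen's inequality gives $F(Sz)\ge e^{-4}$. Hence
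\begin{equation}\label{eq:log}
|F(Sz)-e^{\Lu}|\le|\Lh-\Lu|\le e^4|F(Sz)-e^{\Lu}|.
\end{equation}
We have $\|\nabla G\|\le1$ and $\|\nabla^2G\|\le2$. Let $\gamma_i=\frac2{n-1}\sum_{j\ne i}\nabla G(\mu(\bx_i)-\mu(\bx_j))$, so that $\|\gamma_i\|\le2$. Taylor's formula gives
\[
|F(Sz)-F(\mu)-\langle\gamma,S\xi-r\rangle_n|\le4\|S\xi-r\|_n^2\le8\|S\xi\|_n^2+8\|r\|_n^2 .
\]
By the variance bound for U-statistics, $\E|F(\mu)-e^{\Lu}|\le n^{-1/2}$. Given the images, the $\xi_i$ are independent and centered, so
\[
\E|\langle S\gamma,\xi\rangle_n|\le2n^{-1/2},\qquad \E\|S\xi\|_n^2\le\frac{\sigma_f^2}{n}\,\E\operatorname{tr}S^2\le v .
\]
The last step uses $t^2/(t+n\lambda)^2\le\min\{1,t/(n\lambda)\}$ for the eigenvalues $t$ of $K_n$, and $\operatorname{tr}K_n\le n$. The formula for the optimal value of ridge regression gives
\[
\|r\|_n^2\le\langle\mu,r\rangle_n=\min_h\Big\{\frac1n\sum_i\|\mu(\bx_i)-h(\bx_i)\|^2+\lambda\|h\|_\cH^2\Big\}.
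\]
Comparing with each fixed $h$, we obtain
\begin{equation}\label{eq:resid}
\E\|r\|_n^2\le\E\langle\mu,r\rangle_n\le a_f(\lambda).
\end{equation}
Altogether,
\begin{equation}\label{eq:plug}
\E|\Lh-\Lu|\le e^4\big(\E|\langle\gamma,r\rangle_n|+8a_f(\lambda)+8v+3n^{-1/2}\big).
\end{equation}

\paragraph{Part (a).}
Use $\E|\langle\gamma,r\rangle_n|\le2\sqrt{a_f(\lambda)}$ and $a_f(\lambda)\le1$ in \eqref{eq:plug}.

\paragraph{Part (b).}
We show that $\gamma$ is close to a linear image of $\mu$. Let $G_{yy'}=G(\mu_y-\mu_{y'})$ and
\[
\bar\gamma_y=2\sum_{y'}p(y')\nabla G(\mu_y-\mu_{y'})=-4\sum_{y'}p(y')G_{yy'}(\mu_y-\mu_{y'}).
\]
Let $U$ and $\Gamma$ have rows $\sqrt{p(y)}\mu_y^\top$ and $\sqrt{p(y)}\bar\gamma_y^\top$. Then $\Gamma=-4\Omega U$, where $\Omega$ is the symmetric matrix whose quadratic form at $(\sqrt{p(y)}\,t_y)_y$ equals $\frac12\sum_{y,y'}p(y)p(y')G_{yy'}(t_y-t_{y'})^2$. This form lies between $0$ and $\sum_yp(y)t_y^2$, so $\|\Omega\|\le1$. Since $U$ has full row rank, its pseudoinverse satisfies $UU^+=I$. The $d\times d$ matrix $M=-4(U^+\Omega U)^\top$ therefore satisfies $M\mu_y=\bar\gamma_y$ for all $y$, and $\|M\|\le4\kappa$.

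Let $y_i$ be the unobserved label of $\bx_i$, so that $\|\mu(\bx_i)-\mu_{y_i}\|\le\Delta_f$. Replacing every $\mu(\bx_j)$ by $\mu_{y_j}$ changes $\gamma_i$ by at most $8\Delta_f$. Given $y_i$, the resulting vector is an average of $n-1$ independent vectors of norm at most $2$ and mean $\bar\gamma_{y_i}$. Also $\|\bar\gamma_{y_i}-M\mu(\bx_i)\|\le4\kappa\Delta_f$. Writing $M\mu=(M\mu(\bx_i))_i$, we get
\[
\big(\E\|\gamma-M\mu\|_n^2\big)^{1/2}\le12\kappa\Delta_f+3n^{-1/2}.
\]
The matrix $M$ acts on coordinates and $S$ acts on sample indices, so they commute. With $w=(I-S)^{1/2}\mu$, this gives $|\langle M\mu,r\rangle_n|=|\langle Mw,w\rangle_n|\le4\kappa\langle\mu,r\rangle_n$. By \eqref{eq:resid} and the Cauchy--Schwarz inequality,
\[
\E|\langle\gamma,r\rangle_n|\le4\kappa\,a_f(\lambda)+(12\kappa\Delta_f+3n^{-1/2})\sqrt{a_f(\lambda)} .
\]
We insert this in \eqref{eq:plug}.

\paragraph{Part (c), upper bound.}
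This follows from (a), \eqref{eq:a}, $|\Lh-\Lu|\le4$ and $n^{-1/2}\le\sqrt\lambda+1/(n\lambda)$.

\paragraph{Part (c), lower bound for $\lambda\le n^{-2/3}$.}
Here $1/(n\lambda)\ge\sqrt\lambda$. Take $N=\lceil1/\lambda\rceil\ge2$ equally likely images and the identity kernel. Each image has two equally likely views, embedded at $\pm e_1$. Then $\mu=0$, $B_f=0$ and $\Lu=0$.

Put $t=n\lambda$. The estimate for an image seen $m$ times is $e_1$ times a sum of $m$ fair signs divided by $m+t$. It has second moment $m/(m+t)^2$, and the estimates for distinct images are conditionally independent and centered. Given $\bx_1\ne\bx_2$, the count $m$ of $\bx_1$ has law $1+\mathrm{Bin}(n-2,1/N)$. So $\E m\le1+t$ and $\E(1/m)\le N/(n-1)\le4/t$, and Jensen's inequality gives
\[
\E\frac m{(m+t)^2}\ge\frac1{\E[m+2t+t^2/m]}\ge\frac1{1+7t}.
\]
Since $\Pr(\bx_1\ne\bx_2)\ge1/2$ and $1-e^{-u}\ge u/5$ on $[0,4]$,
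\[
\E|\Lh-\Lu|\ge\E[1-F(Sz)]\ge\tfrac15\,\E\|\hat\mu_1-\hat\mu_2\|^2\ge\frac1{5(1+7n\lambda)} .
\]

\paragraph{Part (c), lower bound for $\lambda\ge n^{-2/3}$.}
Here $\tau=\sqrt\lambda\ge1/(n\lambda)$. Take two images with probabilities $1/4$ and $3/4$, no augmentation, and embeddings $e_1$ and $-e_1$. Let $\hat p,\hat q$ be their sample frequencies. For $n\ge C$, the event $\mathcal E=\{1/5\le\hat p\le1/3\}$ has probability at least $1/2$.

Suppose first that $\tau\le\tau_0$, a small universal constant. Use the kernel with features $(1,0)$ and $-(1-\tau,\tau)$. The weight vector $(1,1)$ represents the first coordinate of $\mu$, so $B_f^2\le2$. Write the fitted values as $(1-\tau\rho_1)e_1$ and $-(1-\tau\rho_2)e_1$. The fitted weight vector $w$ satisfies $\tau\rho_1=1-w_1$ and $\tau\rho_2=1-(1-\tau)w_1-\tau w_2$. Its normal equations are $\tau w_1=\hat p\rho_1+\hat q(1-\tau)\rho_2$ and $w_2=\hat q\rho_2$. Eliminating $w$ gives
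\[
(\hat p+\tau^2)\rho_1+\hat q(1-\tau)\rho_2=\tau,\qquad -(1-\tau)\rho_1+(1+\hat q)\rho_2=1 .
\]
At $\tau=0$ the determinant is $1+\hat p\hat q\ge1$. Hence, uniformly in $\hat p$,
\[
\rho_1+\rho_2=\frac{\hat p-\hat q}{1+\hat p\hat q}+O(\tau).
\]
On $\mathcal E$ the leading term is at most $-4/15$. For $\tau_0$ small enough, the fitted values are then at distance at least $2+\tau/4$, so $F(Sz)\le F(\mu)-c\tau$.

If $\tau>\tau_0$, use the identity kernel, for which $B_f^2=2$. The fitted values are at distance at most $2/(1+\tau_0^2)$, so $F(Sz)\ge F(\mu)+c$ on $\mathcal E$.

In both cases \eqref{eq:log} gives $\E|\Lh-\Lu|\ge c\min(1,\tau)-n^{-1/2}$. The last term is negligible for $n\ge C$, because $\tau\ge n^{-1/3}$. \qed

\subsection{Error of the debiased loss: proof of Theorem~\ref{th:debias}}\label{app:debias}

We first study a single fold. The noiseless fit is close to $\mu$ in norm. The noisy fit need not be, but it is close to the noiseless fit against any fixed bounded test function, even after projection. We write $\langle w,h\rangle_p=\E_{p(\bx)}\langle w(\bx),h(\bx)\rangle$.

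\begin{lemma}(One fold)\label{le:fold}
Let $m\ge1$, $\Lambda\ge4$ and $a=a_f(\Lambda/m)$. Given $m$ samples, let $g$ minimize $\sum_i\|z_i-g(\bx_i)\|^2+\Lambda\|g\|_\cH^2$. Let $b$ be the minimizer when each $z_i$ is replaced by $\mu(\bx_i)$. Then
\begin{equation}\label{eq:strong}
\E\|\Pi b-\mu\|_p^2\le\E\|b-\mu\|_p^2\le2a .
\end{equation}
Moreover, for every deterministic $w:\bX\to\bbR^d$ with $\max_{\bx}\|w(\bx)\|\le1$,
\begin{equation}\label{eq:weak}
\E|\langle w,\Pi g-\Pi b\rangle_p|\le2m^{-1/2}+2a+e^{-\Lambda/8}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Noiseless fit.} The first inequality in \eqref{eq:strong} holds because $\Pi$ is a contraction that fixes each $\mu(\bx)$. Draw one more image $\bx_0$. Let $b^+$ be the noiseless fit on all $m+1$ images with the same penalty $\Lambda$, and let $S^+=K_{m+1}(K_{m+1}+\Lambda I)^{-1}$. If the response at $\bx_0$ is changed to $b(\bx_0)$, the fit on $m+1$ images becomes $b$. By linearity,
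\[
\mu(\bx_0)-b^+(\bx_0)=(1-S^+_{00})\big(\mu(\bx_0)-b(\bx_0)\big).
\]
The function $t/(t+\Lambda)$ is concave and increasing, and $K(\bx_0,\bx_0)\le1$. The spectral theorem and Jensen's inequality therefore give $S^+_{00}\le1/(1+\Lambda)$. By exchangeability and \eqref{eq:resid},
\[
\E\|b-\mu\|_p^2\le\Big(1+\frac1\Lambda\Big)^2\,\E\frac1{m+1}\sum_{i=0}^m\|\mu(\bx_i)-b^+(\bx_i)\|^2\le2a_f\Big(\frac\Lambda{m+1}\Big)\le2a .
\]

\emph{Noise.} Let $\Phi:\cH\to\bbR^m$ be evaluation at the sampled images, and let $R=(\Phi\Phi^*+\Lambda I)^{-1}\Phi$. The singular value decomposition of $\Phi$ gives $\|R\|\le1/(2\sqrt\Lambda)$ and $\|R\Phi^*\|\le1$. With $\alpha(\bx)=R\phi(\bx)$ and $\xi_i=z_i-\mu(\bx_i)$,
\[
\zeta(\bx):=g(\bx)-b(\bx)=\sum_i\alpha_i(\bx)\xi_i,\qquad\|\alpha(\bx)\|^2\le\frac1{4\Lambda}.
\]
Consider the operators $V=\E_p[\phi(\bx)w(\bx)^\top]$ and $\hat V=\frac1m\sum_i\phi(\bx_i)w(\bx_i)^\top$ from $\bbR^d$ to $\cH$. We have $\langle w,\zeta\rangle_p=\sum_i\langle(RV)_i,\xi_i\rangle$, where $(RV)_i$ is the $i$-th row of $RV$. Given the images, this sum has second moment at most the squared Frobenius norm $\|RV\|_F^2$. Let $\mathbf w$ be the matrix with rows $w(\bx_i)^\top$. Then $R\hat V=R\Phi^*\mathbf w/m$ has Frobenius norm at most $m^{-1/2}$. Also $\E\|V-\hat V\|_F^2\le1/m$. Consequently,
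\begin{equation}\label{eq:noise}
\E|\langle w,\zeta\rangle_p|\le\E\|R\hat V\|_F+\frac{\E\|V-\hat V\|_F}{2\sqrt\Lambda}\le2m^{-1/2}.
\end{equation}

\emph{Projection.} Fix an image and omit it from the notation. Since $\|\mu\|\le1$,
\[
\|\Pi g-g\|=(\|g\|-2)_+\le(\|b-\mu\|-\tfrac12)_++(\|\zeta\|-\tfrac12)_+,
\qquad\|\Pi b-b\|\le(\|b-\mu\|-\tfrac12)_+ .
\]
As $(t-\frac12)_+\le t^2/2$, we obtain
\begin{equation}\label{eq:clip}
\|\Pi g-\Pi b-\zeta\|\le\|b-\mu\|^2+(\|\zeta\|-\tfrac12)_+ .
\end{equation}
Given the sampled images, $\E\|\zeta\|\le\|\alpha\|\le1/4$, and changing $z_i$ changes $\|\zeta\|$ by at most $2|\alpha_i|$. McDiarmid's inequality gives $\Pr(\|\zeta\|>\frac14+u)\le e^{-2\Lambda u^2}$. Hence
\[
\E(\|\zeta\|-\tfrac12)_+\le\int_{1/4}^\infty e^{-2\Lambda u^2}\,du\le e^{-\Lambda/8}.
\]
Averaging \eqref{eq:clip} over the image, and using \eqref{eq:strong} and \eqref{eq:noise}, proves \eqref{eq:weak}.
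\end{proof}

We now prove the theorem. Let $\rho=n^{-1/2}+a_f(\log n/n)$. Fix $l\le J$ and put $q=2l$. Since $n\ge12$, we have $4J\le n$ and so $m_l\ge n/(8l)$. By \eqref{eq:a} and $e^{-\Lambda/8}=n^{-1/2}$, the right-hand sides of \eqref{eq:strong} and \eqref{eq:weak} are at most $Cl\rho$.

For a function $h$, write $\delta h=h(\bx)-h(\bx')$ with $\bx,\bx'$ independent of law $p$, and define
\[
\Theta(h_1,\dots,h_q)=\E_{\bx,\bx'}\Psi_l(\delta\mu;\delta h_1,\dots,\delta h_q).
\]
Let $\bar g_s=\Pi g_{l,s}$, and let $\bar b_s$ be the projected noiseless fit on the same fold. The pairs $(\bar g_s,\bar b_s)$, $s\le q$, are independent. We pass from $\hat M_l$ to $\Theta(\bar g)$, then to $\Theta(\bar b)$, and then to $M_l$. Every argument of $\Psi_l$ below has norm at most $4$, and we use $|Q_l(u)|\le\prod_s\|u_s\|$.

\paragraph{Step 1: the evaluation sample.}
Condition on the folds. Then $\hat M_l$ is a U-statistic whose summands are bounded by $2q4^q$. They are symmetric in $i,j$ because $q$ is even. Since $\Psi_l$ is affine in its first argument and $\E[z_i|\bx_i]=\mu(\bx_i)$, the mean of $\hat M_l$ is $\Theta(\bar g)$. Thus
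\[
\E|\hat M_l-\Theta(\bar g)|\le4q4^qn^{-1/2}.
\]

\paragraph{Step 2: the noise of the folds.}
Replace $\bar g_s$ by $\bar b_s$, one index at a time. The gradient of $\Psi_l$ in $u_s$ does not depend on $u_s$ and has norm at most $2q4^{q-1}$. Denote its value at the $s$-th replacement by $W_s(\bx,\bx')$. The difference between the values of $\Theta$ before and after that replacement is
\[
\E_{\bx,\bx'}\langle W_s(\bx,\bx'),\delta\bar g_s-\delta\bar b_s\rangle=\langle w_s,\bar g_s-\bar b_s\rangle_p,
\qquad w_s(\bx)=\E_{\bx'}[W_s(\bx,\bx')-W_s(\bx',\bx)].
\]
The function $w_s$ is bounded by $q4^q$ and depends only on the other $q-1$ folds. We condition on them and apply \eqref{eq:weak}. Summing over $s$,
\[
\E|\Theta(\bar g)-\Theta(\bar b)|\le Cq^24^q\,l\rho .
\]

\paragraph{Step 3: the bias of the folds.}
Let $\chi(t)=Q_l\big((u_s+t(z-u_s))_{s\le q}\big)$. Then $\chi(1)=\|z\|^q$ and $\chi(0)+\chi'(0)=\Psi_l(z;u)$. On $[0,1]$,
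\[
|\chi''|\le4^{q-2}\Big(\sum_s\|z-u_s\|\Big)^2\le q4^{q-2}\sum_s\|z-u_s\|^2 .
\]
We take $z=\delta\mu$ and $u_s=\delta\bar b_s$. Since $\E_{\bx,\bx'}\|\delta h\|^2\le2\|h\|_p^2$, Taylor's formula and \eqref{eq:strong} give
\[
\E|\Theta(\bar b)-M_l|\le q4^{q-2}\sum_s\E\|\bar b_s-\mu\|_p^2\le Cq^24^q\,l\rho .
\]

\paragraph{Summation.}
The three steps give $\E|\hat M_l-M_l|\le Cl^316^l\rho$, and $\sum_ll^316^l/l!<\infty$. We add these errors by the triangle inequality, so no independence between different values of $l$ is needed. Because $\|\delta\mu\|^2\le4$, truncating \eqref{eq:series} after the term $J$ costs at most
\[
\frac{4^{J+1}}{(J+1)!}\le e^{4e}e^{-(J+1)}\le\frac Cn .
\]
Finally, $e^{\Lu}\in[e^{-2},1]$. Clipping to this interval cannot increase the error, and the logarithm is $e^2$-Lipschitz on it. \qed

\subsection{Main bound: proof of Theorem~\ref{th:main}}\label{app:main}

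Take $R_n=|T-\Lu(f)|$. Then \eqref{eq:main} follows from Theorem~\ref{th:geom}. Part (a) follows from Theorem~\ref{th:debias} and \eqref{eq:a}. Part (b) follows from Theorem~\ref{th:plug}(a), with $a_f(\lambda)\le B_f^2/n$ and $v\le\epsilon'^2/2$. Part (c) follows from Theorem~\ref{th:plug}(b), with $a_f(\lambda)\le B_f^2n^{-1/2}$, $v\le n^{-1/2}$ and $2\Delta_f\sqrt{a_f(\lambda)}\le\Delta_f^2+a_f(\lambda)$. For the last claim, $D=0$ forces $\Delta_f=0$. If $D\ge1$, we square \eqref{eq:spread} and use $D+1\le2D$. \qed

\subsection{Tightness of the geometric error: proof of Proposition~\ref{pr:geom}}\label{app:examples}

\paragraph{Part (a).}
The first class has probability $1-\pi$ and consists of one image embedded at $(1,0)$. The second has probability $\pi$ and consists of images $0,\dots,D$ embedded at $(\sin\theta_j,\cos\theta_j)$, where $\theta_j=\theta(2j/D-1)$. We connect the second class in one of two ways.
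\begin{itemize}[itemsep=1pt]
\item Image $j<D$ is transformed into image $j+1$ with a small probability, and no other transformation occurs. We take the identity kernel, $\epsilon=0$ and $\epsilon'=2\theta/D$.
\item There is no augmentation, and $K(\bx,\bx')=(2/B^2)\langle f(\bx),f(\bx')\rangle$ for any chosen $B\ge\sqrt2$. Then $B_f=B$. We take $\epsilon'=0$ and $\epsilon=(2/B^2)(1-\cos(2\theta/D))$.
\end{itemize}
In both cases the second class is a path of length $D$, and $(D+1)\epsilon'+DB_f\sqrt{2\epsilon}\le4\theta$.

Both losses are continuous in $p$ and $\cA$. It therefore suffices to compute them in the limit where the transformation probability vanishes and the second class is split equally between its two endpoints. With $t=\sin\theta$, this limit gives
\begin{align*}
e^{\Lu}-e^{\Ls}&=2\pi(1-\pi)e^{-2}\big(\cosh 2t-e^{t^2}\big)-\tfrac12\pi^2\big(1-e^{-4t^2}\big)\\
&=2\pi\big[(1-\pi)e^{-2}-\pi\big]t^2+O(t^4).
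\end{align*}
The bracket is negative for $\pi=1/2$ and positive for $\pi=1/20$. We conclude using $|\log u-\log u'|\ge|u-u'|$ on $(0,1]$.

\paragraph{Part (b).}
Take a single class with two equally likely images, no augmentation, and embeddings $\pm e_1$. Let $K$ equal $1$ on the diagonal and $1-\epsilon$ off it. The two images share a kernel edge and $B_f^2=2/\epsilon$. We have $\Ls=0$ and $\Lu=\log((1+e^{-4})/2)<-2/3$. \qed

\paragraph{Remark.}
The failure of \eqref{eq:old} is not caused by repeated images making $K_n$ singular. In the examples with $\epsilon'=0$, split every image into many copies and replace $K$ by $(1-\epsilon)K+\epsilon\mathbf 1\{\bx=\bx'\}$. With enough copies, $K_n$ is invertible with probability close to one. The population losses are unchanged, $B_f^2$ grows by a factor at most $1/(1-\epsilon)$, and connectivity holds at threshold $2\epsilon$. Theorem~\ref{th:plug}(a) is uniform in the number of copies, so the contradictions remain for small $\epsilon$.

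\subsection{Minimax lower bound: proof of Theorem~\ref{th:lower}}\label{app:lower}

It suffices to prove the bound for each of the three terms separately.

\paragraph{The term $\Delta^2$.}
Take two equally likely images embedded at distance $\Delta$, no augmentation and the identity kernel, so that $B_f^2=2$. If they have the same label, $\Ls=0$. If they have different labels, $\Ls=\log((1+e^{-\Delta^2})/2)\le-c\Delta^2$. The sample has the same law in both cases, and \eqref{eq:lecam} applies.

\paragraph{The term $n^{-1/2}$.}
Take two images embedded at $\pm e_1$, no augmentation and the identity kernel. If the first has probability $t$, then $e^{\Ls}=1-2t(1-t)(1-e^{-4})$. The values of $\Ls$ at $t=1/4+1/(4\sqrt n)$ and $t=1/4$ differ by at least $cn^{-1/2}$. The Kullback--Leibler divergence between the two sample laws is at most $n\cdot\frac1{16n}\cdot\frac{16}3=\frac13$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and \eqref{eq:lecam} applies.

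\paragraph{The term $B^2/(n\log n)$: the problems.}
Let $k=\lceil2\log n\rceil$ and $N=\lceil8n/k\rceil$. For $n\ge C$, we have $n/\log n\le N\le 9n/k\le n$. Let $\eta=\epsilon'/2$ and $0<h\le\eta$.

The images are $(j,0)$ and $(j,1)$ for $j\le N$, and we call $j$ the block. The kernel is $K(\bx,\bx')=\frac12(1+\mathbf 1\{\bx=\bx'\})$. Given parameters $\tau_j\in(0,1/4]$ and $\nu_j\in\{0,h,-h\}$, set
\[
p(j,1)=\frac{\tau_j}N,\qquad p(j,0)=\frac{1-\tau_j}N,\qquad \nu(j,1)=\nu_j,\qquad\nu(j,0)=0 .
\]
Each image $\bx$ has two views. They are embedded at $(\pm\eta,\sqrt{1-\eta^2})$ and have probabilities $\frac12(1\pm\nu(\bx)/\eta)$. The encoder is $\epsilon'$-aligned and $\mu=(\nu,\sqrt{1-\eta^2})$. The feature map $(1,e_{\bx})/\sqrt2$ shows that
\begin{equation}\label{eq:normlb}
B_f^2\le2Nh^2+2(1-\eta^2).
\end{equation}

\paragraph{Two priors.}
For $1\le i\le k$, let
\[
t_i=\Big(\frac i{2k}\Big)^2,\qquad\omega_i=\frac{(-1)^{i-1}}{i^2}\,\frac{\binom{2k}{k+i}}{\binom{2k}k},\qquad W=\sum_i|\omega_i|<2 .
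\]
A finite difference of order $2k$ annihilates polynomials of lower degree. Thus $\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}i^{2r}=0$ for $0\le r<k$, with $0^0=1$. Separating the term $i=0$ gives
\begin{equation}\label{eq:moments}
\sum_i\omega_it_i=\frac1{8k^2},\qquad\sum_i\omega_it_i^r=0\quad\text{for }2\le r\le k .
\end{equation}
Independently for each block $j$, draw an index $i$ with probability $|\omega_i|/W$ and set $\tau_j=t_i$. Under the prior $+$, the block is \emph{active} if $\omega_i>0$. Under the prior $-$, it is active if $\omega_i<0$. An active block has $\nu_j=\pm h$ with a fair sign, and any other block has $\nu_j=0$. Let $P_+$ and $P_-$ be the resulting laws of the sample.

\paragraph{The priors cannot be distinguished.}
Under both priors, the blocks of the $n$ samples are uniform and independent of the parameters. Condition on them. The observations in different blocks are then independent.

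Consider a block with $r\le k$ samples. An outcome specifies which of them fall on $(j,1)$, say $u$ in total, and the signs of all $r$ views. Let $A$ be the probability of the specified signs of those $u$ views in an active block, averaged over the sign of $\nu_j$. It does not depend on $\tau_j$. The difference between the probabilities of the outcome under the two priors is
\[
2^{-(r-u)}\,(A-2^{-u})\,\frac1W\sum_i\omega_i\,t_i^u(1-t_i)^{r-u}.
\]
If $u\le1$, then $A=2^{-u}$. If $u\ge2$, the sum vanishes by \eqref{eq:moments}. The conditional laws therefore coincide unless some block has more than $k$ samples. Hence
\[
\mathrm{TV}(P_+,P_-)\le N\Big(\frac{en}{kN}\Big)^k\le Ne^{-k}\le\frac1n .
\]

\paragraph{The losses are separated.}
Let $\pi_1$ and $\pi_2$ be the total probabilities of the images with $\nu=h$ and $\nu=-h$. Then $1-e^{\Ls}=\psi(\pi_1,\pi_2)$, where
\[
\psi(\pi_1,\pi_2)=2(\pi_1+\pi_2)(1-\pi_1-\pi_2)(1-e^{-h^2})+2\pi_1\pi_2(1-e^{-4h^2}).
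\]
Under the prior $\pm$, each of $\pi_1,\pi_2$ is an average of $N$ independent variables in $[0,1]$, and both have the same mean $\theta_\pm/2$. Here $\theta_\pm\in[0,1/4]$, and \eqref{eq:moments} gives $\theta_+-\theta_-=1/(8k^2W)\ge1/(16k^2)$.

Let $e_\pm=1-\psi(\theta_\pm/2,\theta_\pm/2)$. The partial derivatives of $\psi$ are at most $10h^2$ in absolute value, so $\E|e^{\Ls}-e_\pm|\le20h^2/\sqrt N$ under the corresponding prior. On $[0,1/4]$, the derivative of $\theta\mapsto\psi(\theta/2,\theta/2)$ is at least $1-e^{-h^2}\ge h^2/2$. Thus $|e_+-e_-|\ge h^2/(32k^2)$.

The statistic $T'=e^{\min(T,0)}$ satisfies $|T'-e^{\Ls}|\le|T-\Ls|$. Applying \eqref{eq:lecam} to $T'$, we find a problem in our family such that, for $n\ge C$,
\begin{equation}\label{eq:final}
\E|T-\Ls|\ge\frac{h^2}{64k^2}\Big(1-\frac1n\Big)-\frac{20h^2}{\sqrt N}\ge\frac{ch^2}{k^2}.
\end{equation}

\paragraph{Choice of $h$.}
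For the first claim, take $h^2=B^2/(4N)$. The assumed range of $B$ gives $h\le\eta$, and \eqref{eq:normlb} gives $B_f^2\le B^2/2+2\le B^2$. Since $Nk^2\le9nk$, the right-hand side of \eqref{eq:final} is at least $cB^2/(n\log n)$.

For the second claim, take $\eta=1$ and $h^2=(2N)^{-s}$. Using the zero function or $\mu$ itself in the definition of $a_f$ gives
\[
a_f(\lambda)\le h^2\min(1,2N\lambda)\le h^2(2N\lambda)^s=\lambda^s .
\]
Since $N\le n$, the right-hand side of \eqref{eq:final} is at least $c\,n^{-s}/\log^2n$. \qed

\end{document}
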